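\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Cert}{\mathbf{Cert}}
\newcommand{\Def}{\mathrm{def}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\what}{\widehat{w}}
\newcommand{\eps}{\boldsymbol{\epsilon}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\ind}[1]{\mathbf{I}\{#1\}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

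\title{CAFE: Efficient Regret Is Certified Rademacher Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret that a computationally bounded method can achieve against an arbitrary class of policies, when covariates are known in advance or can be simulated and outcomes are adversarial. For binary prediction, the best regret attainable in polynomial time equals one half of the smallest Rademacher complexity that can be \emph{certified} in polynomial time, up to an inverse polynomial additive term. Our method, CAFE, turns any procedure that bounds the value of empirical risk minimization (ERM) into a forecaster. The procedure need not be convex, stable or accurate, and its error is paid once rather than on every round. For contextual bandits with $d$ actions and $n$ rounds, CAFE has regret $O(\sqrt{dnR})$, where $R$ is the certified complexity. Rakhlin and Sridharan proved this bound for BISTRO with an exact oracle and asked whether it can be improved for arbitrary classes. We show that, as a function of Rademacher complexity, it cannot, even with an exact oracle and i.i.d.\ data. In particular, every oracle-efficient method has regret $\Omega(n^{3/4})$ on some class whose minimax bandit regret is $O(\sqrt{n\log n})$.
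\end{abstract}

\section{Introduction}

An online method is judged against the best policy in a class $\F$, but it is never asked to find that policy. For this reason regret minimization can be tractable when empirical risk minimization (ERM) is not, and it has been hard to say exactly when it is tractable. If computation is free, there is a classical answer: in binary prediction with known covariates, minimax regret is one half of the Rademacher complexity of $\F$ \cite{Cov65,CFH97}. One would like an equally exact answer for methods with bounded running time, and one would like to know how much of it survives bandit feedback.

Rakhlin and Sridharan \cite{RS15,RS16a} gave a sufficient condition. Their contextual bandit algorithm BISTRO simulates future covariates, attaches random signs to them, and queries the value of ERM. With $d$ actions and $n$ rounds its regret is at most $2\sqrt{2dn\Rad}$, where $\Rad$ is the Rademacher complexity. When ERM is hard, they enlarge $\F$ to a set over which linear optimization is easy, for instance through a linear or semidefinite program, and they pay for the Rademacher complexity of the larger set. Two questions remain. What must an efficient method really be able to compute about $\F$? And can the bandit bound be improved for arbitrary classes? The second is the main open problem of \cite{RS16a}.

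This paper answers both. To describe the first answer, fix covariates $x_1,\ldots,x_n$ and a class of $\pm1$-valued policies. For a sign vector $z$, let $h(z)=\max_{f\in\F}\sum_t f(x_t)z_t$. Call $\psi$ a \emph{certificate} if $\psi(z)\ge h(z)$ for every $z$, and let $\eps$ be a vector of uniform signs. Informally, we prove that
\begin{align}
\label{eq:informal}
\text{best regret in polynomial time}\;=\;\tfrac12\,\inf\big\{\E\,\psi(\eps):\ \psi\text{ is a polynomial-time certificate}\big\}.
\end{align}
The identity holds for each class separately, with the exact constant, up to an inverse polynomial additive term. Both directions are black-box reductions with polynomial overhead, so the same formula describes larger time budgets. The left side concerns all label sequences. The right side is an offline problem, scored only on pure noise.

The obstacle to \eqref{eq:informal} is stability. A playout method bets the difference between two averaged values of $\psi$, and a bet must lie in $[-1,1]$. This is automatic when $\psi$ is the exact optimum over a subset of the cube, as it is for the relaxations in \cite{RS15,RS16b}. For a general upper bound it fails. An error of order $\sqrt n$ is harmless on the scale of regret, yet it swamps a difference of order one. Accordingly, an oracle with error $\delta$ adds $O(n\delta)$ to the bound of \cite{RS16a}. We show that no stability is needed. Among the consequences:
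\begin{itemize}
\item An oracle with error $\delta$ adds $\delta$ to the regret of binary prediction, and this is optimal.
\item An efficient forecaster for one order of the covariates, or for a random order, yields an efficient forecaster with the same regret for an adversarial order.
\item A certificate that succeeds on only an inverse polynomial fraction of sign vectors is enough.
\item For circuits, both sides of \eqref{eq:informal} equal one half of the largest Rademacher average that can be obtained with \emph{pseudorandom} signs.
\end{itemize}

With bandit feedback, any certificate with mean $R$ gives regret $O(\sqrt{dnR})$, and regret $B$ certifies complexity $2B$. Hence sublinear regret is attainable efficiently if and only if sublinear complexity is certifiable efficiently. Our second answer is that the square root cannot be avoided: \emph{the bound of BISTRO is optimal up to a constant among oracle-efficient methods}, simultaneously in $d$, $n$ and $\Rad$, over a wide range of these parameters. The lower bound is computational, since the hard classes admit much smaller regret when they are given explicitly.

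This may look surprising in view of the progress on finite classes. There, the dependence on $n$ was reduced to $n^{2/3}$ in \cite{SLKS16,BHSS23}, and in \cite{BuH26} without a simulator. Banihashem and Hajiaghayi \cite{BH26} recently obtained $\widetilde O(\sqrt{dn\log|\F|})$, the rate known for i.i.d.\ costs \cite{AHK14}. These bounds are stated for an exact oracle, and they measure the class by $\log|\F|$. Our lower bound shows that they have no counterpart in terms of $\Rad$.

The closest precedent for \eqref{eq:informal} is in batch learning. Daniely, Linial and Shalev-Shwartz \cite{DLS14} derived hardness results from the fact that a learner refutes random labels, and the easy direction of \eqref{eq:informal} is the same observation. Vadhan \cite{Vad17} and Kothari and Livni \cite{KL18} proved converses, and the latter proposed refutation as a computational analogue of Rademacher complexity. These results concern i.i.d.\ labels and lose polynomial factors. For example, \cite{KL18} turns a refuter with $m$ samples into a learner with $O(m^3/\varepsilon^2)$ samples. Here the labels are adversarial and even the leading constant is preserved.

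The proofs are short. They rest on three ideas.
\begin{itemize}
\item We run random playouts \cite{CS11,RSS12} along a \emph{virtual history}, which the forecaster is free to edit. As in Yao's hybrid argument \cite{Yao82}, the averages of an arbitrary $\psi$ telescope along any such history.
\item When the playout asks for an infeasible bet, we clip the bet and record the outcome that lowers $\psi$. The decrease pays for the false record. This step adapts the constraint-set reduction of Cutkosky and Orabona \cite{CO18}. Editing of a similar flavor appears in agnostic boosting \cite{KK09} and in online tampering attacks \cite{EMM20}.
\item For the lower bound we hide one good policy among decoys that can be repaired to fit any short record of bandit feedback. Repairs add little Rademacher complexity, yet they keep the oracle from revealing the good policy until the learner has paid for a great deal of exploration.
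\end{itemize}

\section{Notation}

We write $[d]=\{1,\ldots,d\}$ and $a_{1:t}=(a_1,\ldots,a_t)$, and we abbreviate $a_{1:n}$ to $a$. The simplex in $\reals^d$ is $\Delta_d$, its vertices are $\e_1,\ldots,\e_d$, and $\one$ is their sum. The indicator of an event is $\ind{\cdot}$. The symbols $\eps_1,\ldots,\eps_n$ denote independent vectors of independent uniform signs. Logarithms are natural unless a base is shown.

\section{Setup}

The covariates $x_{1:n}\in\X^n$ have a joint law $P$ and are independent of the coins of both players. Given $x_{1:t}$, the forecaster can sample a continuation from $P(\cdot\mid x_{1:t})$, and we count the time of this simulator as part of its own. This covers i.i.d.\ covariates with access to unlabeled data. It also covers a \emph{fixed design}, in which $x_{1:n}$ is known. As in \cite{RS16a}, the class $\F$ may depend on $x_{1:n}$. We study two games.

In \emph{binary prediction}, policies take values in $\{\pm1\}$. On round $t$ the forecaster sees $x_t$, draws $\pred_t\in\{\pm1\}$ with mean $b_t\in[-1,1]$, and sees the label $y_t\in\{\pm1\}$. Regret is the excess number of mistakes:
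\begin{align*}
\Reg=\frac12\Big(h(x;y)-\sum_{t=1}^n b_ty_t\Big),\qquad\text{where}\quad h(x;z)=\max_{f\in\F}\sum_{t=1}^n f(x_t)z_t .
\end{align*}

In the \emph{contextual bandit} game, policies take values in $[d]$, which we identify with $\{\e_1,\ldots,\e_d\}$. The forecaster sees $x_t$, draws $\pred_t\sim q_t\in\Delta_d$, and sees only the entry $c_t(\pred_t)$ of a cost vector $c_t\in[0,1]^d$. Here
\begin{align*}
\Reg=\sum_{t=1}^n q_t^\tr c_t-\min_{f\in\F}\sum_{t=1}^n f(x_t)^\tr c_t,\qquad\text{and we put}\quad h(x;z)=\max_{f\in\F}\sum_{t=1}^n f(x_t)^\tr z_t .
\end{align*}

In both games $z_t\in\{\pm1\}^\ell$, with $\ell=1$ in the first and $\ell=d$ in the second. Computing $h$ is the value-of-ERM problem for sign inputs, and the Rademacher complexity is $\Rad=\E\,h(x;\eps)$. Nature chooses $y_t$ or $c_t$ knowing $x_{1:t}$ and all earlier play, but not $\pred_t$ or future covariates. Nature is \emph{oblivious} if its choice is a function of $x_{1:t}$ alone.

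The following definition replaces the oracle.

\begin{definition}
An \emph{estimator} is any procedure, possibly randomized, that maps $(x;z)$ to a number $\psi(x;z)\in[-n,n]$. Its \emph{deficit} and its \emph{certified complexity} are
\begin{align*}
\Def(\psi)=\sup_z\ \E\big[h(x;z)-\psi(x;z)\big],\qquad \Cert(\psi)=\E\,\psi(x;\eps)+\Def(\psi).
\end{align*}
The supremum is over all rules that choose each $z_t$ as a function of $x_{1:t}$.
\end{definition}

For a fixed design, the deficit is the least constant that must be added to the mean output of $\psi$ to make it an upper bound on $h$. Thus $\Cert(\psi)$ is the average, on noise, of a valid upper bound. The constant need not be known. Averaging over constant rules $z$ shows that
\begin{align}
\label{eq:cert_ge_rad}
\Cert(\psi)\ge\Rad,
\end{align}
with equality for the exact oracle $\psi=h$. A certificate $\psi\ge h$ has $\Cert(\psi)\le\E\,\psi(x;\eps)$. Optimization over a superset of $\F$ is one way to produce a certificate, but the definition asks for no structure at all.

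\section{Playouts along a Virtual History}

The forecaster maintains sign vectors $z_1,z_2,\ldots$, which we call the virtual history. The estimator never sees the real outcomes. After observing $x_t$, the forecaster computes
\begin{align}
\label{eq:what}
\what_t=\frac1m\sum_{i=1}^m \eps^{i}_t\cdot\psi\big(x_{1:t},x^{i}_{t+1:n};\ z_{1:t-1},\eps^{i}_{t:n}\big)\ \in\reals^\ell,\qquad m=\left\lceil\frac{2n^4\log(2\ell)}{\tau^2}\right\rceil .
\end{align}
Here $\tau>0$ is a tolerance, and each of the $m$ playouts uses a fresh continuation of the covariates, fresh signs and fresh coins for $\psi$. We regard $\what_t$ as an unconstrained prediction.

At the end of the round the forecaster picks $u_t\in\reals^\ell$ with $\|u_t\|_1\le1$ and draws $z_t$ from $\mu_{u_t}$, where
\begin{align*}
\mu_u(z)=2^{-\ell}(1+u^\tr z),\qquad z\in\{\pm1\}^\ell .
\end{align*}
This distribution has mean $u$. To sample it, draw a uniform $z$, keep it with probability $(1+u^\tr z)/2$, and negate it otherwise. If $\ell=1$ and $u=\pm1$, it is the point mass at $u$.

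\begin{lemma}
\label{lem:playout}
For every estimator $\psi$, every strategy of Nature, and every rule that chooses $u_t$ from the information available at the end of round $t$,
\begin{align*}
\E\Big[h(x;z)-\sum_{t=1}^n\what_t^\tr u_t\Big]\ \le\ \E\,\psi(x;\eps)+\E\big[h(x;z)-\psi(x;z)\big]+\tau\ \le\ \Cert(\psi)+\tau .
\end{align*}
\end{lemma}

The lemma takes the place of admissibility in the relaxation framework of \cite{RSS12,RS16a}. It compares $\psi$ with $h$ at a single input, the final virtual history, and this is why errors do not accumulate. It remains to choose $u_t$ so that the left side controls the regret of a feasible prediction on the real outcomes.

\section{The CAFE Algorithm}

Algorithm~\ref{alg} makes this choice for both games. Our main theorem is the precise form of \eqref{eq:informal}.

\begin{theorem}
\label{thm:main}
Consider binary prediction with an arbitrary class $\F$ and an arbitrary law $P$.
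\begin{enumerate}
\item[(a)] For every estimator $\psi$ and every $\tau\in(0,n]$, CAFE makes $O(n^4/\tau^2)$ calls to $\psi$ and to the simulator per round. Against every strategy of Nature it satisfies
$$\E[\Reg]\le\tfrac12\Cert(\psi)+\tau .$$
\item[(b)] Suppose a forecaster has $\E[\Reg]\le B$ against every oblivious Nature. Then there is an estimator $\psi$, computed by one run of that forecaster, with $\tfrac12\Cert(\psi)\le B$.
\end{enumerate}
\end{theorem}

Taking $\tau=n^{-k}$ for any fixed $k$, we see that polynomial-time forecasters and polynomial-time estimators attain the same values up to $n^{-k}$, provided the simulator runs in polynomial time.

\begin{algorithm}[hbtp]
\caption{CAFE: \textbf{C}ertificates \textbf{A}s \textbf{F}or\textbf{E}casters}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Estimator $\psi$, tolerance $\tau$, and, for bandits, an exploration rate $\gamma\in(0,1/d]$
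\FOR{$t=1,\ldots,n$}
\STATE Receive $x_t$ and compute $\what_t$ by \eqref{eq:what}.
\IF{the game is binary prediction}
\STATE Let $b_t$ be $\what_t$ clipped to $[-1,1]$. Predict with mean $b_t$ and receive $y_t$.
\STATE Put $u_t=y_t$ if $|\what_t|\le1$, and $u_t=-b_t$ otherwise.
\ELSE
\STATE Obtain $(q_t^*,v_t)$ from $\what_t$ by Lemma~\ref{lem:water}. Play $\pred_t\sim q_t=(1-\gamma d)q_t^*+\gamma\one$.
\STATE Put $\tilde c_t=\e_{\pred_t}\,c_t(\pred_t)/q_t(\pred_t)$ and $u_t=-(\gamma\tilde c_t+v_t)/2$.
\ENDIF
\STATE Draw $z_t\sim\mu_{u_t}$ and append it to the virtual history.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For bandits we recover the guarantee of BISTRO, including its constant, from an arbitrary estimator.

\begin{theorem}
\label{thm:bandit}
Consider the contextual bandit game with an arbitrary class $\F$ and an arbitrary law $P$.
\begin{enumerate}
\item[(a)] Let $R\ge\Cert(\psi)+\tau$ and $\gamma=\min\{1/d,\sqrt{2R/(dn)}\}$. The expected regret of CAFE is at most $2\sqrt{2dnR}$ against oblivious Nature, and at most $8\sqrt{2dnR}$ against every Nature.
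\item[(b)] Suppose a method has $\E[\Reg]\le B$ against every oblivious Nature. Then there is an estimator $\psi$, computed by one run of that method, with $\tfrac12\Cert(\psi)\le B$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:bandit}. With $d$ actions, clipping becomes a projection onto the simplex, and the direction of the edit is supplied by the next lemma.

\begin{lemma}
\label{lem:water}
Given $w\in\reals^d$, one can find in $O(d\log d)$ operations a point $q^*\in\Delta_d$ and a vector $v$ with $\|v\|_1\le1$ such that $v^\tr(w-p)\ge\|w-q^*\|_\infty$ for all $p\in\Delta_d$.
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:water}}]
By sorting, find the level $\theta$ at which the numbers $q^*_j=(w_j-\theta)_+$ sum to one. Let $J=\{j:w_j>\theta\}$, and let $w_i$ be a smallest coordinate of $w$. Since $w_j-q_j^*=\min\{\theta,w_j\}$, we have $\|w-q^*\|_\infty\le\max\{|\theta|,-w_i\}$.

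If $-w_i\ge|\theta|$, take $v=-\e_i$, so that $v^\tr(w-p)\ge-w_i$. If $-w_i<|\theta|$ and $\theta\ge0$, take $v=|J|^{-1}\sum_{j\in J}\e_j$, so that $v^\tr(w-p)\ge(\sum_{j\in J}w_j-1)/|J|=\theta$. In the remaining case $\theta<0$ and $w_i>\theta$, so $J=[d]$. Then $v=-\one/d$ gives $v^\tr(w-p)=(1-\sum_jw_j)/d=-\theta$.
\end{proof}

The two halves of Theorem~\ref{thm:bandit} leave a gap between $R$ and $\sqrt{dnR}$. No black-box method can close it, even with a far stronger oracle. Let $\X$ be finite. For $Y\in\reals^{d\times\X}$, write $\langle f,Y\rangle=\sum_{x\in\X}Y(f(x),x)$. An \emph{exact ERM oracle} accepts any such $Y$ and returns $\min_{f\in\F}\langle f,Y\rangle$ together with a minimizer. Ties are broken by a fixed order that is part of the instance.

\begin{theorem}
\label{thm:lower}
There are universal constants $\kappa,C>0$ with the following property. Let $n,d\ge2$, $Q\ge1$, $L=\log(ndQ)$ and $CL\le r\le n$, and let the covariates be i.i.d.\ uniform on $\X=[n^2]$. Consider any bandit method that accesses the class only through at most $Q$ calls to an exact ERM oracle. Then there are a class $\F$ with $\Rad\le r$ and a function $c:\X\to[0,1]^d$ such that, for the costs $c_t=c(x_t)$,
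$$\E[\Reg]\ \ge\ \kappa\min\Big\{\sqrt{dnr},\ n,\ r^2/L\Big\}.$$
A method that is given the same class explicitly can guarantee expected regret $O(\sqrt{dnL}+r)$ against every oblivious Nature.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The minimum equals $\sqrt{dnr}$ whenever $(dnL^2)^{1/3}\le r\le n/d$, and in this range BISTRO and CAFE are optimal up to a constant. Both ends of the range are natural. Regret never exceeds $n$. Moreover, on a fixed design, Khintchine's inequality shows that two policies in a class with $\Rad\le r$ disagree on at most $4r^2$ rounds, so following any one policy has regret $O(r^2)$.

For $d=2$ and $r=\sqrt n$, the lower bound is $\Omega(n^{3/4})$ even with $\exp(n^{1/4})$ oracle calls. For polynomial $Q$, the hard class has minimax bandit regret $O(\sqrt{n\log n})$. Thus an ERM oracle suffices to attain the minimax regret of binary prediction for every class, but under bandit feedback it can fall short by a polynomial factor. The hard class depends on $n$ and has $\log|\F|=O(r\log(nd))$, so there is no conflict with \cite{AHK14,BH26}.

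\section{Extensions}

We now draw consequences of Theorem~\ref{thm:main}. After Section~\ref{sec:approx} we consider binary prediction on a fixed design and drop $x$ from the notation.

\subsection{Approximate and average-case oracles}
\label{sec:approx}

If $|\psi-h|\le\delta$ on sign inputs, then $\Cert(\psi)\le\Rad+2\delta$. We obtain the following.

\begin{corollary}
With a $\delta$-approximate value-of-ERM oracle, CAFE has expected regret at most $\Rad/2+\delta+\tau$ in binary prediction, and $O(\sqrt{dn(\Rad+\delta+\tau)})$ in the contextual bandit game.
\end{corollary}

So the oracle may err by as much as the Rademacher complexity itself without changing the order of the regret.

The coefficient of $\delta$ in the binary bound is optimal for methods that query sign vectors. Take a fixed design of distinct points, a uniformly random $f\in\{\pm1\}^n$, the class $\{f,-f\}$ and the labels $y=f$. Then $\Rad\le\sqrt n$. For $\delta\le n/2$, let the oracle report $\delta$ when $h(z)\le2\delta$ and the true value otherwise. Consider first a run with $Q$ queries in which every answer is $\delta$. By Hoeffding's inequality, a query made on round $t$ has $h(z)\le t+\sqrt{2n\log(2nQ)}$ except with probability $1/(nQ)$. Hence, with probability at least $1-1/n$, the real run coincides with this one while $t\le2\delta-\sqrt{2n\log(2nQ)}$. The forecaster is guessing on those rounds, and its expected regret is at least $\delta-O(\sqrt{n\log(nQ)})$.

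The oracle also need not work in the worst case. Suppose an exact solver is run with a time limit, and that it fails to finish with probability $\beta$ on the input $(x;\eps)$. Reporting $n$ upon failure gives a certificate with $\Cert(\psi)\le\Rad+2n\beta$. A solver that is fast on noise therefore yields nearly minimax binary regret on all label sequences, including those on which the solver itself would fail.

\subsection{Adversarial order}

On a fixed design, minimax regret does not depend on the order in which the points are presented. The same is true of efficient regret.

\begin{corollary}
Suppose a forecaster has expected regret at most $B$ for every labeling when the points arrive in one particular order, or in a uniformly random order. Then $\poly(n,1/\tau)$ runs of it suffice to obtain expected regret $B+\tau$ when Nature chooses both the order and the labels adaptively.
\end{corollary}
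\begin{proof}
Run the forecaster on a labeling $z$ in the order that it expects, and output the correlation of its predictions with $z$. As in Theorem~\ref{thm:main}(b), this estimator has mean zero on noise and deficit at most $2B$. Now run CAFE with the virtual history viewed as a partial assignment of signs to points, filling the unassigned points with noise in \eqref{eq:what}. Whichever point comes next, the mean of $\psi$ over the completions of a partial assignment is the average of the means for its two extensions at that point. This is the only property of the order used in Lemma~\ref{lem:playout}, so the proof of Theorem~\ref{thm:main}(a) applies.
\end{proof}

\subsection{Certificates that rarely succeed}

A refutation algorithm typically either asserts that $h(z)\le r$ or gives up. If it usually gives up, its mean is useless. It can be amplified with the following theorem of Etesami, Mahloujifar and Mahmoody \cite[Theorem 1.1]{EMM20}. Given membership queries to a set $A\subseteq\{\pm1\}^n$ of density at least $p$, a $\poly(n/(p\beta))$-time algorithm maps a uniform $z$, with probability at least $1-\beta$, to a point of $A$ at Hamming distance $O(\sqrt{n\log(1/(p\beta))})$ from $z$.

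\begin{corollary}
\label{cor:weak}
Suppose $h\le r$ on a set $A$ of density at least $p$. With membership queries to $A$, expected regret $r/2+O(\sqrt{n\log(2/p)})$ is attainable in time $\poly(n/p)$. Conversely, a forecaster of circuit size $S$ with expected regret at most $B$ on every labeling yields a circuit of size $\poly(S,n)$ that recognizes a set of density at least $1/(n+1)$ on which $h\le2B+2$.
\end{corollary}
\begin{proof}
Run the algorithm of \cite{EMM20} on $z$ with $\beta=2^{-i}$ for $i=1,\ldots,\lceil\log_2 2n\rceil$. Let $D(z)$ be the least distance from $z$ to an output that lies in $A$, and put $D(z)=n$ if there is none. One sign change moves $h$ by at most $2$, so $\psi=\min\{n,r+2D\}$ is a certificate. Summing the tail bounds gives $\E D(\eps)=O(\sqrt{n\log(2/p)})$, and Theorem~\ref{thm:main}(a) applies.

For the converse, average the estimator of Theorem~\ref{thm:main}(b) over $O(n^3)$ fixed coin sequences. By Hoeffding's inequality and a union bound, these can be chosen so that the average $\psi$ is within $1$ of the mean output for every $z$. Then $h\le\psi+2B+1$. Also $\psi\ge-n$ and $\E\psi(\eps)=0$, so Markov's inequality shows that $\{\psi\le1\}$ has density at least $1/(n+1)$.
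\end{proof}

\paragraph{Example: Predicting Agreement}
Each of $k$ people holds an opinion $\sigma_i\in\{\pm1\}$. The $n=\binom k2$ pairs are presented one at a time, and we predict whether the pair agrees. The policies are $(i,j)\mapsto\sigma_i\sigma_j$, so $h(\eps)$ is the ground state energy of the Sherrington--Kirkpatrick model. Hence $\Rad=(\mathsf P_*+o(1))k^{3/2}$, where $\mathsf P_*\approx0.763$ \cite{Tal06,CH06}, and minimax regret is about $0.382\,k^{3/2}$. The largest eigenvalue of the matrix of signs certifies $(1+o(1))k^{3/2}$, which gives regret $(\frac12+o(1))k^{3/2}$. By Corollary~\ref{cor:weak}, polynomial-size forecasters can improve the constant $\frac12$ \emph{if and only if} polynomial-size circuits can certify $h\le(1-\Omega(1))k^{3/2}$ on an inverse polynomial fraction of instances. For Gaussian couplings, \cite{BKW20} give evidence that the eigenvalue bound cannot be beaten efficiently. Since the whole question concerns a constant, the equivalence needs the exactness of Theorem~\ref{thm:main}.

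\subsection{Pseudorandom signs}

The usual lower bound on regret feeds random signs to the forecaster. Against a bounded forecaster one can use pseudorandom signs, which may correlate much better with the class. This method of proving lower bounds turns out to be complete.

Call a distribution on $\{\pm1\}^n$ \emph{$S$-pseudorandom} if no Boolean circuit of size $S$ distinguishes it from uniform with advantage more than $1/S$. Let $\Rad_S$ be the maximum of $\E\,h(z)$ over such distributions, which need not be efficiently samplable. Let $\Reg_S$ be the least value of $\max_y\E[\Reg]$ among forecasters computed by randomized circuits of size $S$.

\begin{theorem}
\label{thm:pseudo}
There is a universal polynomial $\pi$ such that for every class, every $S\ge n$ and every $\tau\in(0,1)$, the size $S'=\lceil\pi(S/\tau)\rceil$ satisfies
$$\Reg_S\ge\tfrac12\Rad_{S'}-\tau\qquad\text{and}\qquad\Reg_{S'}\le\tfrac12\Rad_S+\tau .$$
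\end{theorem}
\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pseudo}}]
Fix the coins of a forecaster of size $S$. The event $\pred_t=y_t$ is decided by a circuit of size $S+O(1)$, and it has probability $1/2$ for uniform $y$. If $y$ is $S'$-pseudorandom, it follows that $\E\sum_t\pred_ty_t\le2n/S'$. This gives the first inequality.

For the second we build a certificate by the minimax argument familiar from hard-core sets and computational entropy \cite{Imp95,BSW03}. Let $\mathcal T$ consist of the zero function and the functions $\pm nS\,(T-\E T(\eps))$, where $T$ ranges over $\{0,1\}$-valued circuits of size $S$. For every distribution of $z$, some $g\in\mathcal T$ has $\E[h(z)-g(z)]\le\Rad_S$. Indeed, if the distribution is $S$-pseudorandom we take $g=0$. Otherwise some $g$ has $\E g(z)>n$, and $\E[h(z)-g(z)]\le0\le\Rad_S$.

By the minimax theorem, a convex combination $\bar g$ of members of $\mathcal T$ satisfies $h\le\Rad_S+\bar g$ everywhere. By Hoeffding's inequality and a union bound over $z$, some average $g$ of $O(n^3S^2/\tau^2)$ members of $\mathcal T$ is within $\tau$ of $\bar g$ everywhere. Since $\E g(\eps)=0$, the function $\psi=\min\{n,\Rad_S+\tau+g\}$ is a certificate with mean at most $\Rad_S+\tau$. It can be computed to accuracy $\tau$ by a circuit of size $\poly(S/\tau)$. Theorem~\ref{thm:main}(a), with each prediction sampled to accuracy $\tau/n$, gives a forecaster of size $\poly(S/\tau)$ with regret $\frac12\Rad_S+O(\tau)$. Rescaling $\tau$ completes the proof.
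\end{proof}

\section{Open Problems and Future Directions}

For bandits we have located efficient regret between the orders $R$ and $\sqrt{dnR}$, and we have shown that the upper end is attained. We do not have a class-by-class formula like \eqref{eq:informal}. The class in Theorem~\ref{thm:lower} has nearly maximal complexity on samples of size about $r/4$, which suggests that such a formula should involve certificates at several sample sizes.

CAFE makes many more calls than the $d$ per round that BISTRO needs with an exact oracle. We have made no attempt to optimize their number. It would be useful to know the best trade-off between the number of calls and the accuracy of the estimator.

Finally, Theorem~\ref{thm:main} shows that certificates capture all efficient forecasters, but it does not show that convex relaxations do. Can every efficient certificate be replaced by a convex superset of $\F$ that admits efficient linear optimization and has comparable Rademacher complexity?

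\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:playout}}]
Define
$$V_t(x_{1:t};z_{1:t})=\E\,\psi(x_{1:t},x'_{t+1:n};\ z_{1:t},\eps_{t+1:n}),$$
where the expectation is over $x'_{t+1:n}\sim P(\cdot\mid x_{1:t})$, the signs, and the coins of $\psi$. We write $V_t$ for its value along the run, and we put
$$\bar V_t=\E_{\eps_t}V_t(x_{1:t};z_{1:t-1},\eps_t),\qquad w_t=\E_{\eps_t}\big[\eps_t\,V_t(x_{1:t};z_{1:t-1},\eps_t)\big].$$
Condition on everything that precedes the draw of $z_t$. The conditional mean of $V_t$ is
$$\sum_{z\in\{\pm1\}^\ell}2^{-\ell}(1+u_t^\tr z)\,V_t(x_{1:t};z_{1:t-1},z)=\bar V_t+w_t^\tr u_t .$$
The first $t-1$ rounds are determined by $x_{1:t-1}$ and by coins independent of the covariates. Given those rounds, $x_t$ therefore has law $P(\cdot\mid x_{1:t-1})$, and the conditional mean of $\bar V_t$ is $V_{t-1}$. Hence $\E V_t=\E V_{t-1}+\E[w_t^\tr u_t]$. Summing over $t$,
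\begin{align}
\label{eq:telescope}
\E\,\psi(x;z)=\E\,\psi(x;\eps)+\E\sum_{t=1}^n w_t^\tr u_t .
\end{align}

Given $x_{1:t}$ and $z_{1:t-1}$, the vector $\what_t$ is an average of $m$ independent vectors in $[-n,n]^\ell$ with mean $w_t$. Hoeffding's lemma and the maximal inequality give
$$\E\|\what_t-w_t\|_\infty\le n\sqrt{2\log(2\ell)/m}\le\tau/n .$$
Since $\|u_t\|_1\le1$, replacing each $w_t$ by $\what_t$ changes the right side of \eqref{eq:telescope} by at most $\tau$, even though $u_t$ depends on $\what_t$. Rearranging gives the first inequality of the lemma.

Once the coins of both players are fixed, including those used in the playouts, each $z_t$ is a function of $x_{1:t}$. Thus $\E[h(x;z)-\psi(x;z)]\le\Def(\psi)$, which is the second inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(a) In binary prediction $z_t=u_t$. We claim that on every round
\begin{align}
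\label{eq:edit}
b_ty_t\ \ge\ \what_tz_t+2\,\ind{y_t\ne z_t}.
\end{align}
If $|\what_t|\le1$, then $b_t=\what_t$ and $z_t=y_t$, so equality holds. Otherwise $b_t=\mathrm{sign}(\what_t)$ and $z_t=-b_t$. In that case $b_ty_t=-1+2\,\ind{y_t\ne z_t}$ and $\what_tz_t=-|\what_t|<-1$, which proves \eqref{eq:edit}.

Changing one sign moves $h$ by at most $2$, so $h(x;y)\le h(x;z)+2\sum_t\ind{y_t\ne z_t}$. Subtracting the sum of \eqref{eq:edit} over $t$, we obtain, for every run,
$$2\,\Reg=h(x;y)-\sum_{t=1}^n b_ty_t\ \le\ h(x;z)-\sum_{t=1}^n\what_tu_t .$$
By Lemma~\ref{lem:playout}, the expectation of the right side is at most $\Cert(\psi)+\tau$.

(b) On input $(x;z)$, run the forecaster with covariates $x$ and labels $z$, and output $\psi(x;z)=\sum_t\pred_tz_t$. When $z=\eps$, the sign $z_t$ is independent of $\pred_t$, so $\E\,\psi(x;\eps)=0$. Every rule in the definition of the deficit is an oblivious strategy of Nature, and for it $\E[h(x;z)-\psi(x;z)]=2\,\E[\Reg]\le2B$. Hence $\Cert(\psi)\le2B$.
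\end{proof}

The only property of $h$ used in this proof is that one sign change moves it by at most $2$. Theorem~\ref{thm:main} therefore holds for every stable benchmark in the sense of Cover \cite{Cov65,RS16b}, including benchmarks that penalize policies for violating constraints.

\begin{thebibliography}{BEHW89}
\small

\bibitem[ACFS02]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.

\bibitem[AHK$^+$14]{AHK14} A.~Agarwal, D.~Hsu, S.~Kale, J.~Langford, L.~Li, and R.~Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. In \emph{ICML}, 2014.

\bibitem[BaH26]{BH26} K.~Banihashem and M.~Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.

\bibitem[BEHW89]{BEHW89} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.

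\bibitem[BHSS23]{BHSS23} K.~Banihashem, M.~Hajiaghayi, S.~Shin, and M.~Springer. An improved relaxation for oracle-efficient adversarial contextual bandits. In \emph{NeurIPS}, 2023.

\bibitem[BKW20]{BKW20} A.~Bandeira, D.~Kunisky, and A.~Wein. Computational hardness of certifying bounds on constrained PCA problems. In \emph{ITCS}, 2020.

\bibitem[BSW03]{BSW03} B.~Barak, R.~Shaltiel, and A.~Wigderson. Computational analogues of entropy. In \emph{RANDOM}, 2003.

\bibitem[BuH26]{BuH26} G.~Buzaglo and E.~Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

\bibitem[CFH$^+$97]{CFH97} N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~Helmbold, R.~Schapire, and M.~Warmuth. How to use expert advice. \emph{J. ACM}, 1997.

\bibitem[CH06]{CH06} P.~Carmona and Y.~Hu. Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2006.

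\bibitem[CO18]{CO18} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In \emph{COLT}, 2018.

\bibitem[Cov65]{Cov65} T.~Cover. Behavior of sequential predictors of binary sequences. In \emph{Trans. Fourth Prague Conference on Information Theory}, 1965.

\bibitem[CS11]{CS11} N.~Cesa-Bianchi and O.~Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429, 2011.

\bibitem[DLS14]{DLS14} A.~Daniely, N.~Linial, and S.~Shalev-Shwartz. From average case complexity to improper learning complexity. In \emph{STOC}, 2014.

\bibitem[EMM20]{EMM20} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. In \emph{SODA}, 2020. arXiv:1907.05401.

\bibitem[HW87]{HW87} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 1987.

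\bibitem[Imp95]{Imp95} R.~Impagliazzo. Hard-core distributions for somewhat hard problems. In \emph{FOCS}, 1995.

\bibitem[KK09]{KK09} A.~Kalai and V.~Kanade. Potential-based agnostic boosting. In \emph{NIPS}, 2009.

\bibitem[KL18]{KL18} P.~Kothari and R.~Livni. Agnostic learning by refuting. In \emph{ITCS}, 2018. arXiv:1709.03871.

\bibitem[RS15]{RS15} A.~Rakhlin and K.~Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. In \emph{COLT}, 2015.

\bibitem[RS16a]{RS16a} A.~Rakhlin and K.~Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. In \emph{ICML}, 2016. arXiv:1602.02196.

\bibitem[RS16b]{RS16b} A.~Rakhlin and K.~Sridharan. A tutorial on online supervised learning with applications to node classification in social networks. arXiv:1608.09014, 2016.

\bibitem[RSS12]{RSS12} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In \emph{NIPS}, 2012.

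\bibitem[SLKS16]{SLKS16} V.~Syrgkanis, H.~Luo, A.~Krishnamurthy, and R.~Schapire. Improved regret bounds for oracle-based adversarial contextual bandits. In \emph{NIPS}, 2016.

\bibitem[Tal06]{Tal06} M.~Talagrand. The Parisi formula. \emph{Ann. of Math.}, 2006.

\bibitem[Vad17]{Vad17} S.~Vadhan. On learning vs.\ refutation. In \emph{COLT}, 2017.

\bibitem[Yao82]{Yao82} A.~Yao. Theory and applications of trapdoor functions. In \emph{FOCS}, 1982.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:bandit}}
\label{app:bandit}

If $\sqrt{2R/(dn)}>1/d$, then $\sqrt{2dnR}>n$ and part (a) is trivial. So assume $\gamma=\sqrt{2R/(dn)}$.

\paragraph{One round}
Every entry of $q_t$ is at least $\gamma$. Hence $\|\gamma\tilde c_t\|_1\le1$ and $\|u_t\|_1\le1$, as Lemma~\ref{lem:playout} requires. For any $p\in\Delta_d$,
\begin{align*}
2(p-\what_t)^\tr u_t=\gamma(q_t^*-p)^\tr\tilde c_t+(\what_t-q_t^*)^\tr(\gamma\tilde c_t)+v_t^\tr(\what_t-p)\ \ge\ \gamma(q_t^*-p)^\tr\tilde c_t .
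\end{align*}
The inequality holds because the middle term is at least $-\|\what_t-q_t^*\|_\infty$, while the last is at least $\|\what_t-q_t^*\|_\infty$ by Lemma~\ref{lem:water}. Define the sampling error
$$\xi_t=\gamma(\tilde c_t-c_t)+2(u_t-z_t)=-\gamma c_t-v_t-2z_t .$$
The previous inequality can be rewritten as
\begin{align}
\label{eq:round}
\gamma\big((q_t^*)^\tr\tilde c_t-p^\tr c_t\big)\ \le\ 2\big(p^\tr z_t-\what_t^\tr u_t\big)+p^\tr\xi_t .
\end{align}
Condition on all of $x_{1:n}$ and on the play up to and including the choice of $q_t$ and $c_t$. The draws of $\pred_t$ and $z_t$ use fresh coins. So $\tilde c_t$ has conditional mean $c_t$, and the first expression for $\xi_t$ shows that it has conditional mean zero. The second expression shows that any two coordinates of $\xi_t$ differ by at most $1+1+4=6$.

\paragraph{Summing over rounds}
Let $f^*$ be a best policy in hindsight, selected by a fixed rule. Apply \eqref{eq:round} with $p=f^*(x_t)$ and sum over $t$. We have $\sum_tf^*(x_t)^\tr z_t\le h(x;z)$ and $q_t^\tr c_t\le(q_t^*)^\tr c_t+\gamma d$. Taking expectations and using Lemma~\ref{lem:playout},
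\begin{align}
\label{eq:sum}
\E[\Reg]\ \le\ \gamma dn+\frac{2R}{\gamma}+\frac1\gamma\,\E\sum_{t=1}^nf^*(x_t)^\tr\xi_t .
\end{align}
If Nature is oblivious, then $f^*$ is a function of $x_{1:n}$ and the last term vanishes. The bound is then $2\sqrt{2dnR}$.

\paragraph{Adaptive Nature}
Let $\xi\in\reals^d$ be a random vector with mean zero, any two of whose coordinates differ by at most $6$. Let $a_1,\ldots,a_d\in[-\infty,\infty)$, not all equal to $-\infty$. We claim that, for a uniform sign vector $\eps$,
\begin{align}
\label{eq:compare}
\E\max_j\{a_j+\xi(j)\}\ \le\ \E\max_j\{a_j+12\,\eps(j)\}.
\end{align}
Reorder the coordinates so that $a_1\ge a_2\ge\cdots$, and put $g=a_1-a_2$. The maximum on the left is at most $a_1+\xi(1)+(6-g)_+$, which has mean $a_1+(6-g)_+$. Keeping only $j=1,2$ on the right gives a mean of at least
$$a_1+\E\big(12(\eps(2)-\eps(1))-g\big)_+=a_1+\tfrac14(24-g)_+\ \ge\ a_1+(6-g)_+ .$$
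This proves \eqref{eq:compare}.

Now take signs independent of the whole run, and set
$$U_t=\E\max_{f\in\F}\Big\{\sum_{i\le t}f(x_i)^\tr\xi_i+12\sum_{i>t}f(x_i)^\tr\eps_i\Big\}.$$
Condition as in the first paragraph, and also on $\eps_{t+1:n}$. Let $a_j$ be the maximum of the sum of the terms with $i\ne t$ over policies with $f(x_t)=j$. Then \eqref{eq:compare} gives $U_t\le U_{t-1}$. Hence the last expectation in \eqref{eq:sum} is at most $U_n\le U_0=12\Rad$, which is at most $12R$ by \eqref{eq:cert_ge_rad}. The expected regret is therefore at most $\gamma dn+14R/\gamma=8\sqrt{2dnR}$.

\paragraph{Converse}
On input $(x;z)$, run the given method with costs $c_t=(\one-z_t)/2$ and output $\psi(x;z)=\sum_tz_t(\pred_t)$. Then $\E\,\psi(x;\eps)=0$. For every rule in the definition of the deficit, $\E[h(x;z)-\psi(x;z)]=2\,\E[\Reg]\le2B$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

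We use two standard facts. The first is a form of the Chernoff bound: a sum of independent Bernoulli variables with mean at most $k/6$ is at least $k$ with probability at most $2^{-k}$. The second is the $\varepsilon$-net theorem \cite{HW87,BEHW89}: for a family of sets with VC dimension $v$, a sample of $O(\varepsilon^{-1}(v\log(2/\varepsilon)+\log(2/\beta)))$ independent points meets every set of probability at least $\varepsilon$, except with probability $\beta$.

\paragraph{Parameters}
Let $B=\min\{\sqrt{dnr},n,r^2/L\}$, and note that $B\ge r$ if $C\ge1$. Let $a\le1/40$ be a small universal constant, to be fixed below. The constant $C$ is taken large in terms of $a$. Put
$$\alpha=\frac{aB}{n},\qquad p=\frac{\alpha}{d-1},\qquad s=\lceil2\alpha n\rceil,\qquad k=\lfloor r/8\rfloor,\qquad\eta=\frac1{nQ}.$$
For large $C$ we have $aB\ge12$, $s\le3aB\le n$ and $k\ge r/16$. Also $sp\le6a^2B^2/(dn)\le6a^2r$. Consequently, again for large $C$,
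\begin{align}
\label{eq:params}
12\,sp\le k,\qquad 6\alpha|\X|\ge k,\qquad 2^{-k}\le\eta/4 .
\end{align}

\paragraph{The hidden policy}
Let $\nu$ be the law of a random policy $f$ whose values are independent across $\X$. Each action $j\ge2$ is taken with probability $p$, and action $1$ with probability $1-\alpha$. Given $f$, define the costs at $x$ as follows. Action $1$ costs $1/2$. An action $j\ge2$ costs $0$ if $f(x)=j$, and costs $1$ otherwise. Thus $f$ takes a cheapest action at every covariate.

Call a policy \emph{light} if it differs from action $1$ on at most $6\alpha|\X|$ covariates. By the Chernoff bound and \eqref{eq:params}, a draw from $\nu$ is light except with probability $\eta/4$.

A \emph{trial} is a round on which an action $j\ge2$ is played. It reveals the triple $(x,j,\ind{f(x)=j})$, and it is a \emph{hit} if the last entry is $1$. Other rounds reveal nothing about $f$. A \emph{record} is a list $H$ of at most $s$ such triples that is consistent with some policy and has hits at no more than $k$ distinct covariates. There are at most $(2dn^2+1)^s$ records. Let $\nu_H$ be $\nu$ conditioned on consistency with $H$. It is again a product measure.

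\paragraph{Decoys}
Fix a record $H$, and draw $g\sim\nu$ and $g'\sim\nu_H$ independently. Define the repaired policy $g^H$ by setting $g^H(x)=g(x)$ if this value is consistent with what $H$ says about $x$, and $g^H(x)=g'(x)$ otherwise. Then $g^H\sim\nu_H$.

The policies $g$ and $g^H$ can differ only at the covariates with a hit, of which there are at most $k$, and at those $x$ for which $(x,g(x),0)$ appears in $H$. The number of the latter is a sum of independent Bernoulli variables with mean at most $sp$. Call the pair $(g,g^H)$ \emph{good} if $g$ is light and the two policies differ on at most $2k$ covariates. By \eqref{eq:params}, the pair is good with probability at least $1-\eta/2$.

Draw $g_1,\ldots,g_N$ independently from $\nu$, and repair each of them for each record, using independent copies of $g'$. For fixed $H$ the pairs $(g_i,g_i^H)$ are i.i.d. Consider the sets
$$A_{Y,\theta}=\big\{\text{good pairs }(g,\bar g)\text{ with }\langle\bar g,Y\rangle<\theta\big\},\qquad Y\in\reals^{d\times\X},\ \theta\in\reals .$$
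They are halfspaces in dimension $dn^2$ intersected with one fixed set, so their VC dimension is at most $dn^2+1$. Apply the $\varepsilon$-net theorem with $\varepsilon=\eta/2$ and $\beta=\frac12(2dn^2+1)^{-s}$, and take a union bound over records. We obtain an outcome in which, for every record $H$, the pairs $(g_i,g_i^H)$ meet every $A_{Y,\theta}$ that has probability at least $\eta/2$ under their law. Since $s\le n$, the required $N$ is polynomial in $ndQ$. Thus $\log(N+1)\le C_1L$ for a universal constant $C_1$ that does not depend on $a$ or $C$.

Fix this outcome. Let $\F_0$ be the set of all policies that differ from some light $g_i$ on at most $2k$ covariates. We claim that for every record $H$ and every $Y$,
\begin{align}
\label{eq:mask}
\nu_H\Big\{f:\ \langle f,Y\rangle<\min_{g\in\F_0}\langle g,Y\rangle\Big\}\ \le\ \eta .
\end{align}
Suppose not, and let $\theta$ be the minimum above. Then $A_{Y,\theta}$ has probability at least $\eta/2$, so it contains some pair $(g_i,g_i^H)$. That pair is good, so $g_i^H\in\F_0$. But $\langle g_i^H,Y\rangle<\theta$, a contradiction.

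The hard class is $\F=\F_0\cup\{f\}$. Its oracle breaks ties in favor of $\F_0$, and within $\F_0$ by an order that does not depend on $f$. The method may be told $\F_0$ in advance.

\paragraph{Complexity of the class}
Suppose $f$ is light, and let $\G$ consist of $f$ and the light $g_i$. Let $\rho$ be the number of rounds whose covariate has appeared earlier, so that $\E\rho\le\binom n2/n^2\le1/2$. Every policy in $\F$ agrees with a member of $\G$ on all but $2k+\rho$ rounds. Hence $\Rad(\F)\le\Rad(\G)+4k+1$.

For a light $g$, the variables $\eps_t(g(x_t))-\eps_t(1)$ are independent, centered, bounded by $2$ in absolute value, and of variance at most $12\alpha$. Subtracting $\sum_t\eps_t(1)$ does not change a Rademacher average. Bernstein's maximal inequality and the bound $BL\le r^2$ give
$$\Rad(\G)\le\sqrt{24\,\alpha n\,C_1L}+C_1L\le r\sqrt{24\,aC_1}+C_1r/C .$$
Fix $a$ so that $\sqrt{24\,aC_1}\le1/4$, and take $C$ so large that $C_1r/C+1\le r/4$. Since $4k\le r/2$, we obtain $\Rad(\F)\le r$.

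A method that knows $\F$ can run EXP4 \cite{ACFS02} on $\G$. Its expected regret against $\F$ is at most $O(\sqrt{dnL})+2k+1$. This proves the last claim of the theorem.

\paragraph{A reference run}
Draw $f\sim\nu$ and run the given method on the costs defined by $f$, but answer its queries with the oracle of $\F_0$. This run depends on $f$ only through the outcomes of trials. At every moment, therefore, the conditional law of $f$ is $\nu$ conditioned on the list of trials so far.

Call a round \emph{early} if fewer than $s$ trials precede it, and let
$$W=\sum_{t\text{ early}}\big(c_t(\pred_t)-c_t(f(x_t))\big).$$
Every term lies in $[0,1]$. If $x_t$ has not appeared before, then $f(x_t)$ still has its prior law, and $c_t(f(x_t))$ has conditional mean $(1-\alpha)/2$. The term then has conditional mean $\alpha/2$ if $\pred_t=1$, and $\alpha/2+1/2-p\ge\alpha/2+1/4$ if the round is a trial. Either all $n$ rounds are early, or the early rounds contain $s$ trials. It follows that
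\begin{align}
\label{eq:W}
\E W\ \ge\ \E\sum_{t\text{ early}}\Big(\frac\alpha2+\frac14\ind{\pred_t\ne1}\Big)-\E\rho\ \ge\ \min\Big\{\frac{\alpha n}2,\frac s4\Big\}-\frac12\ =\ \frac{aB}2-\frac12 .
\end{align}

A trial at a covariate with no earlier hit is a hit with conditional probability at most $p/(1-\alpha)\le2p$. So the number of distinct covariates hit in the first $s$ trials is stochastically dominated by a binomial variable with parameters $s$ and $2p$. By \eqref{eq:params}, it exceeds $k$ with probability at most $1/n$. Outside this event, the list of trials is a record throughout the early rounds.

Say that a query $Y$ \emph{exposes} $f$ if $\langle f,Y\rangle<\min_{g\in\F_0}\langle g,Y\rangle$. By \eqref{eq:mask}, a query made while the list of trials is a record exposes $f$ with conditional probability at most $\eta$. Hence, except with probability $1/n+Q\eta=2/n$, no query made before the last early action exposes $f$.

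\paragraph{Regret bound}
Couple the reference run with the real one, which uses the oracle of $\F$, by giving them the same $f$, covariates and coins. The two oracles agree on every query that does not expose $f$. So, with probability at least $1-2/n$, the runs coincide on all early rounds.

In the real run, $f$ belongs to the class and is optimal on every round. The realized regret is thus a sum of nonnegative terms, and it is at least $W$ when the runs coincide. Since $W\le n$, inequality \eqref{eq:W} shows that the expected regret, averaged over $f\sim\nu$, is at least $aB/2-5/2$. Policies that are not light contribute at most $n\eta/4\le1/4$ to this average. Therefore some light $f$ has
$$\E[\Reg]\ \ge\ \frac{aB}{2}-3\ \ge\ \frac{aB}{4}.$$
This proves the theorem with $\kappa=a/4$. \qed

\end{document}
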